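# Beyond Kites and Quails: The Optimal Fed Put among Gap-Based Policy Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve for the best monetary institution in the model of Bonomi and Uppal (2024), where systemic investors take positions to sway the central bank. Society may use any communication scheme and any gap-based rule, possibly random and secret. Such a rule makes the policy surprise a function, with slope between zero and one, of the gap between the economy-stabilizing rate and the average market position. When the post-announcement shock is uniform, as in the original model, or normal, the optimum is fully transparent and deterministic for all parameter values. A central banker with a convex mandate attains it under discretion and cheap talk. The same holds for any finite-variance shock whose log-density is concave or Lipschitz, once the number of investors passes an explicit threshold. Under these conditions constructive ambiguity never helps, and market stabilization costs nothing in credibility. The optimal put is capped under thin tails and unlimited under power tails.

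## 1 Introduction

> *The public is never sure what policy will be adopted at the most important moment.*
>
> Walter Bagehot, *Lombard Street* (1873)

Central banks cushion financial markets, and markets know it. The evidence for a "Fed put" is substantial (Cieslak and Vissing-Jorgensen, 2021), and the prospect of support encourages banks to take the risks that make it necessary (Farhi and Tirole, 2012). This raises three questions. Should support be routine, or kept for extreme events? Should it be explicit, or left ambiguous? And can a central bank that provides it still give believable guidance?

Bonomi and Uppal (2024) build a model suited to these questions, and motivate it with Stanley Fischer's remarks on the first two. Large investors choose positions that make rate increases painful. The central bank gives way in part and is tempted to exaggerate its intentions, so its guidance becomes coarse, as in Crawford and Sobel (1982) and Stein (1989). They find a trade-off between stabilizing markets and communicating with them. Following Rogoff (1985), they recommend a "kite," a central banker who underweights market stability. Stein and Sunderam (2018) reach a related conclusion with competitive markets. Choosing one weight in a quadratic loss, however, leaves open both the shape of the put and the value of ambiguity.

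We let society choose an entire reaction function, randomize over it in secret, and commit to any public or private communication. We require only that the rule be *gap-based*: the surprise must rise, at most one for one, with the gap between the economy-stabilizing rate and the average position. Every convex mandate over the aggregate surprise produces such a rule.

Our main result, proposition 3, identifies the best outcome in this class and implements it by delegation and cheap talk. It holds for all parameter values when the post-announcement shock is uniform or normal. With enough investors, it also holds for any finite-variance shock whose log-density is concave or Lipschitz. Under these conditions it answers all three questions.

First, the trade-off with communication disappears. The optimal mandate sets the average policy bias to zero, and that is the condition that makes truthful guidance optimal for the banker. With $N$ investors in the original model, the excess loss of the best kite under cheap talk is at least of order $1/N$. Ours is at most of order $1/N^2$. Removing an average bias through the mandate is the idea of Walsh (1995) and Persson and Tabellini (1993), and Clayton and Schaab (2022) obtain truthful reporting under an adjustable inflation target. Here the announcement does not enter the mandate, and the first best remains out of reach.

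Second, ambiguity is never constructive. Randomization can be optimal for a lender of last resort (Freixas, 1999) and can deter gaming (Ederer, Holden and Meyer, 2018). It has an incentive effect here too, because investors dislike surprises, and the design problem is not convex. The main step in our proof shows that the states where noise would pay for itself all lie in a region where the put is already exhausted.

Third, the shape of the put depends on the tail of the shock. With uniform or normal shocks, support stops growing at a cap. With power tails it grows without limit, eventually at the first-best rate. With Laplace shocks and at least three investors, it has a strike and does not respond to ordinary news at all. Caps appear in Athey, Atkeson and Kehoe (2005), and special treatment of extreme states in Lohmann (1992) and Cordella and Levy Yeyati (2003). We obtain both from one formula. In the related problem of manipulable data, Frankel and Kartik (2022) find the best linear rule, and Lam (2026) derives a cap when some agents manipulate at no cost.

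The restriction to gap-based rules matters, and section 4.3 describes rules outside the class that do better in the basic model. It also shows that, for log-concave shocks, the advantage of such rules vanishes when investors act as a cartel and have sufficiently diffuse news of their own.

## 2 Setting

We keep the timing and payoffs of Bonomi and Uppal (2024). At $t=0$ the central bank privately learns $\omega_1$ and communicates. At $t=1$, each of $N\ge1$ investors chooses a position $x_i\in\mathbb R$, with average $\bar x$. At $t=2$ an independent shock $\varepsilon$ (their $\omega_2$) arrives and the rate $r$ is set. The economy-stabilizing rate is $\omega=\omega_1+\varepsilon$. Investor payoffs and the social loss are

$$
u_i=-\tfrac12(x_i-r)^2-\beta r,\qquad 
L=\frac{1-\alpha}{2}(r-\omega)^2+\frac{\alpha}{2N}\sum_i(r-x_i)^2,
$$

with $\beta>0$ and $\alpha\in(0,1)$. We write $\gamma=1-\alpha$ and $n=N-1$.

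The law of $\omega_1$ is arbitrary, with finite variance. The shock $\varepsilon$ has mean zero, finite variance $\sigma^2$ and density $f$. We write $\langle h\rangle=\int h(e)f(e)\,de$. The first best has $x_i=\omega_1$ and $r=\omega_1+\gamma\varepsilon$, with expected loss $L^{FB}=\alpha\gamma\sigma^2/2$.

**Assumption 1 (Regular Shocks).** *One of the following holds:*

*(i) $f$ is log-concave;*

*(ii) $f>0$ on $\mathbb R$, and $\log f$ is Lipschitz with constant at most $(N-1)/\sigma$.*

Part (i) covers uniform, normal and Laplace shocks. Part (ii) allows fat tails. For instance, it covers Student distributions with 3 to 11 degrees of freedom whenever $N\ge3$. We denote the interior of the support by $(a,b)$, and the *score* by $\ell=-f'/f$.

**Assumption 2 (Large Deviations).** *The density $f$ is uniform, or it is normal, or*

$$
2(N-1)^2\ \ge\ 1+\int_{\mathbb R}\big(\beta+2\sigma+|e|\big)\,|df|(e), \tag{1}
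$$

*where $|df|$ is the total variation measure of $f$.*

We use this assumption only to rule out large deviations by an investor. For any density allowed by assumption 1, inequality (1) holds when $N$ is large. With Laplace shocks and eight investors, it holds for all $\beta\le65\sigma$. The original model satisfies both assumptions for every $N$, $\alpha$ and $\beta$.

### 2.1 Institutions and Mandates

Let $\mathcal Z$ be the set of nondecreasing, 1-Lipschitz functions on $\mathbb R$. A *gap-based rule* is

$$
r=\bar x+Z(\omega-\bar x),\qquad Z\in\mathcal Z. \tag{2}
$$

Equivalently, the rate is nondecreasing in $\omega$ and in $\bar x$, and moves one for one when both move together.

An *institution* is a joint distribution of $\omega_1$, a random rule $Z\in\mathcal Z$ and signals $s_1,\dots,s_N$, all independent of $\varepsilon$. Investor $i$ observes only $s_i$, which includes any private randomization. An *equilibrium* is a Bayesian Nash equilibrium among the investors. This definition allows vague announcements, private briefings, mediators and secret lotteries over rules. It imposes no incentive constraint on the central bank.

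A *mandate* is a much more limited instrument. It is a proper, lower semicontinuous, convex function $B:\mathbb R\to(-\infty,+\infty]$. The appointed banker has loss

$$
\frac\gamma2(r-\omega)^2+B(r-\bar x), \tag{3}
$$

sends one public cheap-talk message $m$ from the support of $\omega_1$, and sets the rate under discretion. Her best reply is a proximal map, so it has the form (2) (Moreau, 1965). Every perfect Bayesian equilibrium (PBE) under a mandate is therefore an equilibrium of some institution. A kite sets the same rate as a banker with $B(s)$ proportional to $s^2$.

## 3 Policy Influence and Credibility

Given an equilibrium of an institution, let $d=\bar x-\omega_1$ and $z(e)=Z(e-d)$. The pair $(z,d)$ is random and independent of $\varepsilon$. The surprise is $r-\bar x=z(\varepsilon)$, and $\omega-r=\varepsilon-d-z(\varepsilon)$. For $z\in\mathcal Z$ and $d\in\mathbb R$, define

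$$
J(z,d)=\gamma\langle(e-d-z)^2\rangle+\alpha\langle z^2\rangle,\qquad
G(z)=n\langle z\rangle+\langle(z+\beta)z'\rangle-\beta .
$$

**Proposition 1 (Influence).** *In every equilibrium of an institution with finite expected loss, $\mathbb E\,G(z)=0$ and*

$$
2\,\mathbb E L=\mathbb E J(z,d)+\frac\alpha N\,\mathbb E\sum_i(x_i-\bar x)^2 .
$$

All proofs are in the appendix. To interpret the constraint, let $p=\partial r/\partial\bar x=1-z'$ be the market's marginal influence. Then $\mathbb E\,G=0$ reads

$$
N\,\mathbb E[r-\bar x]=\mathbb E\big[(\beta+r-\bar x)\,p\big].
$$

Any underreaction to $\varepsilon$ gives the market an equal amount of influence. Investors use that influence until the expected surprise makes further use too costly.

**Proposition 2 (Credibility).** *For every $Z\in\mathcal Z$ there is a mandate with two properties.*

*(i) The banker's unique optimal rate is (2).*

*(ii) Suppose that investors answer each message with $x_i=m-w$, for a constant $w$, and that truthful messages give $\mathbb E[r-\omega]=0$. Then $m=\omega_1$ is optimal for the banker in every state.*

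By the envelope theorem, a slightly higher message changes the banker's loss at the rate $\gamma\,\mathbb E[r-\omega]$. A kite with a positive stability weight sets rates too low on average, so she exaggerates. The loss of information comes from this average bias, which a mandate can remove without giving up stabilization.

## 4 The Optimal Institution

Consider the program that ignores randomization, ignores the banker's incentives, and keeps only the investors' first-order condition:

$$
\min_{z\in\mathcal Z,\ d\in\mathbb R}\ \tfrac12J(z,d)\quad\text{subject to}\quad G(z)=0. \tag{P}
$$

Let $L^*$ be its value. Our main result is that (P) solves the whole design problem.

**Proposition 3 (No Constructive Ambiguity).** *Under assumption 1, (P) has a solution $(z^*,-w)$, unique up to the values of $z^*$ outside the support, and $w=\langle z^*\rangle>0$. Moreover:*

*(i) Every equilibrium of every institution has $\mathbb EL\ge L^*$. Equality holds if and only if, almost surely,*

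$$
x_i=\omega_1-w\ \text{ for all } i,\qquad r=\bar x+z^*(\varepsilon).
$$

*(ii) If assumption 2 also holds, there is a mandate under which the cheap-talk game has a PBE with $m=\omega_1$ and expected loss $L^*$. The mandate does not depend on the law of $\omega_1$.*

Under both assumptions, an optimal institution must reveal $\omega_1$ to every investor and must not randomize the rate. A suitably chosen banker does so voluntarily. Commitment to a gap-based rule or to a disclosure policy adds nothing.

To see why part (i) is delicate, attach a multiplier $\lambda$ to the constraint. The appendix shows that

$$
\lambda=\frac{\alpha w}{n+\langle z^{*\prime}\rangle}>0. \tag{4}
$$

For smooth $f$ we have $\langle zz'\rangle=\frac12\langle\ell z^2\rangle$. The squared surprise in state $e$ therefore enters $J-2\lambda G$ with weight $\alpha-\lambda\ell(e)$. With normal shocks this weight tends to $-\infty$. Taken state by state, noise in the upper tail would deter investors by more than it costs society.

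The proof shows that all states with negative weight lie in a final interval where $z^{*\prime}=1$. The slope constraint binds there, and its shadow cost outweighs the gain from any lottery.

### 4.1 The Shape of the Put

Define the *put* as

$$
g(e)=e+w-z^*(e).
$$

This is the amount $\omega-r$ by which the rate is held below the economy-stabilizing level. It has mean zero, and its slope is the market's marginal influence. In the first best, the put is $\alpha e$. Also let

$$
y_0(e)=\gamma(e+w)+\beta+\lambda n .
$$

The next two propositions describe the solution of (P), which is the optimal institution when assumption 2 holds.

**Proposition 4 (Tails).** *Under assumption 1:*

*(i) At almost every $e\in(a,b)$ with $0<g'(e)<1$,*

$$
z^*(e)=\frac{y_0(e)}{1-\lambda\ell(e)}-\beta. \tag{5}
$$

*(ii) If $b<\infty$ or $\operatorname{ess\,sup}\ell>\alpha/\lambda$, the put is capped: $g$ is constant on $(c,b)$ for some $c<b$.*

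*(iii) If $b=\infty$ and $\ell(e)\to\ell_\infty<\alpha/\lambda$ as $e\to\infty$, the put is unlimited:*

$$
\lim_{e\to\infty}\frac{g(e)}e=\frac{\alpha-\lambda\ell_\infty}{1-\lambda\ell_\infty}>0 .
$$

*For power tails such as Student's, where $\ell_\infty=0$, the limit is the first-best slope $\alpha$.*

The logic is the likelihood-ratio principle of Holmström (1979), under slope constraints like those of Innes (1990). A large gap between $\omega$ and $\bar x$ can come from bad luck or from aggressive positioning. Under thin tails, aggressive positioning makes such a gap much more likely, so withholding support there is a cheap deterrent. Under power tails it barely changes the odds, and withholding support deters little. The distribution of $\varepsilon$, which matters only through its variance for quadratic mandates, now determines the design.

**Proposition 5 (Bands, Caps and Strikes).**

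*(i) Let $\varepsilon$ be uniform on $[-\phi,\phi]$. There are $-\phi\le c_0<c<\phi$ such that $g$ has slope $\alpha$ on $(c_0,c)$ and slope $0$ on $(c,\phi)$. On $(-\phi,c_0)$ its slope is $0$ if $z^*(-\phi)>-\beta$ and $1$ if $z^*(-\phi)<-\beta$. In the remaining case $c_0=-\phi$. If $\beta\ge\phi$, there are $k_1,k_2>0$ such that, on the path of play,*

$$
r=\min\Big\{\omega+k_2,\ \max\big\{\omega-k_1,\ (1-\alpha)\omega+\alpha\bar x+\lambda n\big\}\Big\}. \tag{6}
$$

*(ii) Let $\varepsilon$ be normal. Then (5) holds with $\ell(e)=e/\sigma^2$ on some half-line $(-\infty,c]$, and $g$ is constant beyond $c$. The put is concave.*

*(iii) Let $\varepsilon$ be Laplace, with $f\propto \exp(-K|e|)$, and let $N\ge3$. Then $g$ is constant on a bounded interval with zero in its interior. Its slope is $1-\gamma/(1-\lambda K)\in(0,\alpha)$ to the right of that interval and $1-\gamma/(1+\lambda K)\in(\alpha,1)$ to the left.*

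Rule (6) is the optimum of the original model when exposures are large. In normal times the banker is no kite, since she responds to markets with society's own weight $\alpha$. Discipline comes from a tolerance band around $\omega$ and, when $N>1$, a hawkish intercept.

### 4.2 The Cost of a Kitish Central Bank

**Proposition 6 (Kites).** *Under assumption 1:*

*(i) If $f$ is symmetric, every equilibrium of an institution with an affine rule has $\mathbb EL>L^*$, whatever the communication scheme.*

*(ii) The value of (P) satisfies*

$$
0<L^*-L^{FB}\le\frac{\alpha^3\beta^2}{2(N-\alpha)^2}.
$$

*(iii) Let $\omega_1$ be uniform on $[-\phi_1,\phi_1]$, and let the banker's loss be $L$ with any weight $\tilde\alpha\in[0,1)$ in place of $\alpha$. Every PBE of the public cheap-talk game has*

$$
\mathbb EL-L^{FB}\ \ge\ \min\Big\{\frac{\alpha^2\sigma^2}8,\ \frac{\alpha^2\gamma\beta\phi_1}{6N}\Big\}.
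$$

In a large market, the optimal mandate thus removes all but a fraction $O(1/N)$ of the inefficiency left by the best kite.

### 4.3 Other Rules and Collusion

Two rules outside our class attain the first best in the basic model. One ties policy to the announcement, $r=\gamma\omega+\alpha m$. The other, for $N\ge3$, replaces $m$ by the median position, which no single investor can move from a symmetric profile. The first relies on markets knowing nothing beyond the announcement. The second, like the tournaments of Philippon and Wang (2023), relies on their not colluding. We now remove both features.

Let investors act as a cartel, so that $N=1$. Let $\omega=\omega_1+\nu+\varepsilon$, where the news $\nu$ is independent of everything else and has density $\pi(\nu)=\exp(-|\nu|/T)/(2T)$. The cartel observes $\nu$ and a signal $s$, then chooses a position $x$ and a report $\mu$. The central bank never observes $\nu$ separately. It commits to

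$$
r=R(\omega,x,\mu,\xi),
$$

where $(\omega_1,s,\xi)$ has any joint law independent of $(\nu,\varepsilon)$. We require only that $R$ be measurable, and nondecreasing and 1-Lipschitz in $\omega$. In particular, $\xi$ may include $\omega_1$ and the announcement.

**Proposition 7 (Cartel).** *Let $f$ be log-concave, and let $L^*$ be the value of (P) for $N=1$. There is a constant $C$, depending only on $\alpha$, $\beta$ and $f$, such that $\mathbb EL\ge L^*-C/T$ for every such $R$ and every optimal strategy of the cartel. If $f$ is uniform or normal, the mandate of proposition 3 attains $L^*$ for every $T$.*

## 5 Discussion

Among gap-based rules, and under assumptions 1 and 2, a central bank should reveal what it knows and state its put exactly. A trade-off remains between cushioning markets and distorting their positions, but it does not involve communication. Whether the put should keep growing in extreme states depends on the upper tail of policy news.

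Three limits should be kept in view. First, proposition 3(ii) concerns the best equilibrium, and babbling remains possible as in any cheap-talk game. Second, when assumption 2 fails, $L^*$ is still a lower bound under assumption 1, but we have not shown that it is attained. We therefore do not rule out a role for ambiguity with few banks, large exposures and shocks that are neither uniform nor normal. Third, proposition 7 covers only a cartel. We have not solved the problem without the gap-based restriction for several non-colluding investors who have news of their own.

## A Appendix: Proofs

We prove proposition 3(ii) after proposition 5, on which it relies.

### Proof of proposition 1

The loss formula follows from

$$
\frac1N\sum_i(r-x_i)^2=(r-\bar x)^2+\frac1N\sum_i(x_i-\bar x)^2 .
$$

Let investor $i$ add a constant $t$ to her position after every signal. The rate becomes $\bar x+t/N+z(\varepsilon-t/N)$. This is Lipschitz in $t$. Since $\varepsilon$ has a density and is independent of $z$, it is almost surely differentiable at $t=0$, with derivative $p/N$, where $p=1-z'(\varepsilon)$.

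For $|t|\le1$, the difference quotients of her payoff are bounded by $|x_i-r|+1+\beta$, which is integrable. Optimality therefore gives

$$
\mathbb E\big[(x_i-r)(1-p/N)+\beta p/N\big]=0 .
$$

Summing over $i$ gives $\mathbb E[z(\varepsilon)(N-p)-\beta p]=0$, which is $\mathbb E\,G(z)=0$. ∎

### Proof of proposition 2

We use Moreau's (1965) construction. Let $\Psi(u)=\int_0^uZ$, with convex conjugate $\Psi^*$, and set

$$
B(s)=\gamma\big(\Psi^*(s)-s^2/2\big).
$$

The conjugate of a convex function with a 1-Lipschitz derivative is 1-strongly convex, so $B$ is a mandate.

With $u=\omega-\bar x$ and $s=r-\bar x$, the loss (3) equals $\gamma(\Psi^*(s)-su+u^2/2)$. By Fenchel's inequality its unique minimizer is $s=Z(u)$, which proves (i). The minimum is $\gamma\Phi(u)$, where $\Phi(u)=u^2/2-\Psi(u)$ is convex and $\Phi'(u)=u-Z(u)=\omega-r$.

The expected loss from message $m$ is thus $\gamma\langle\Phi(e+w+\omega_1-m)\rangle$. It is convex in $m$. Its derivative at $m=\omega_1$ is $\gamma\,\mathbb E[r-\omega]=0$, which proves (ii). ∎

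### Proof of proposition 3(i)

Under assumption 1, $f$ is bounded, and is positive and locally Lipschitz on $(a,b)$. Also $(1+e^2)f(e)\to0$ as $|e|\to\infty$. In case (i) this holds because the tails decay exponentially. In case (ii) it holds because $(1+e^2)f$ and its derivative are integrable.

**Step 1: existence.** For given $z$ the best $d$ is $-\langle z\rangle$, and

$$
\mathcal J(z):=J(z,-\langle z\rangle)=\alpha\gamma\sigma^2+\operatorname{Var}\big(z(\varepsilon)-\gamma\varepsilon\big)+\alpha\langle z\rangle^2. \tag{7}
$$

The function $z(e)=e$ is feasible. Along a minimizing sequence $\langle z_k\rangle$ is bounded, so $|z_k(e)|\le C+|e|$. A subsequence converges locally uniformly to some $z^*\in\mathcal Z$, with derivatives converging weak-star in $L^\infty$. Since $(z_k+\beta)f$ converges in $L^1$, we get $G(z^*)=0$. By dominated convergence, $z^*$ is optimal.

Let $w=\langle z^*\rangle$. Comparing with $z(e)=e$ in (7) gives $\alpha w^2\le\alpha^2\sigma^2$. Hence $|w|\le\sigma$.

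**Step 2: first-order conditions.** Write $y=z^*+\beta$. For a constant $\kappa$,

$$
G(z+\kappa)=G(z)+\kappa\,(n+\langle z'\rangle). \tag{8}
$$

We have $n+\langle y'\rangle>0$, since otherwise $G(z^*)=-\beta$. So $\lambda$ in (4) is well defined.

Take $z\in\mathcal Z$ and let $v=z-z^*$. By (8), for small $t\ge0$ there is a smooth $\kappa(t)$, with $\kappa(0)=0$, such that $z^*+tv+\kappa(t)$ is feasible. It satisfies

$$
\kappa'(0)=-\frac{n\langle v\rangle+\langle y'v+yv'\rangle}{n+\langle y'\rangle}.
$$

The derivative of $\frac12\mathcal J$ along this path at $t=0$ is $\langle(\alpha z^*-\gamma g)v\rangle+\alpha w\kappa'(0)$. It must be nonnegative, which gives

$$
D(v):=\langle(y-y_0)v\rangle-\lambda\langle y'v+yv'\rangle\ \ge0. \tag{9}
$$

We claim that $w>0$, and hence $\lambda>0$. If $w<0$, then $G(z^*-w)>0$ by (8), while $G(\gamma e)=-\alpha\beta<0$. Some convex combination of $z^*-w$ and $\gamma e$ is then feasible. By (7) its value is at most $\mathcal J(z^*)-\alpha w^2$, a contradiction. If $w=0$, then $\lambda=0$, and (9) with $v=\gamma e-z^*$ forces $z^*=\gamma e$ on the support. This is infeasible, so the claim holds.

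It follows that $y'$ is not identically $1$ on $(a,b)$, since that would give $G(z^*)=Nw\ne0$.

On $(a,b)$ define

$$
H=y_0-\gamma y=\gamma g+\alpha\beta+\lambda n,\qquad
M(e)=\int_e^b(y-y_0-\lambda y')f\;-\;\lambda f(e)y(e).
$$

The function $H$ is nondecreasing, with $\langle H\rangle=\alpha\beta+\lambda n>0$. The function $M$ is locally Lipschitz, and almost everywhere

$$
M'=f\,[\,y_0-(1-\lambda\ell)y\,]=f\,[\,H-(\alpha-\lambda\ell)y\,]. \tag{10}
$$

Equation (4) says that $\langle y-y_0-\lambda y'\rangle=0$. Hence $M$ has the same limit as $-\lambda fy$ at each end of the support. Also, by Fubini's theorem, $D(v)=\int_a^bMv'$ for every Lipschitz $v$. Applying (9) to a function $z$ whose derivative is the indicator of $\{M<0\}$ gives

$$
y'=1\ \text{ on }\{M<0\},\qquad y'=0\ \text{ on }\{M>0\}. \tag{11}
$$

In particular, $Mv'\ge0$ almost everywhere whenever $z^*+v\in\mathcal Z$.

**Step 3: locating the nonconvexity.** We claim that one of the following holds.

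- **(A)** $b=\infty$ and $\lambda\ell\le\alpha$ almost everywhere.
- **(B)** There is $c\in(a,b)$ such that $\lambda\ell\le\alpha$ on $(a,c)$, $M(c)=0$, $y(c)>0$, and $M<0<H$ on $(c,b)$.

Under assumption 1(ii), $\lambda\le\alpha\sigma/n$ and $|\ell|\le n/\sigma$, so (A) holds.

Now let $f$ be log-concave, so that $\ell$ is nondecreasing, and suppose that (A) fails. Let $e_1=\inf\{e\in(a,b):\lambda\ell(e)>\alpha\}$, with $e_1=b$ if this set is empty. Then $e_1$ is finite. If $e_1=b$, the score is bounded above, so $f(b-)>0$.

We first show that $y(e_1)>0$. If not, then since $\langle y\rangle=w+\beta>0$, there is $e_0\in[e_1,b)$ with $y(e_0)=0$. To the left of $e_0$ we have $\alpha y-\lambda y'\le0$. Integrating by parts to the right of $e_0$ gives

$$
0<\langle H\rangle=\langle\alpha y-\lambda y'\rangle\le\int_{e_0}^b(\alpha-\lambda\ell)\,yf-\lambda(fy)(b-)\le0,
$$

a contradiction.

For $e\in(a,b)$ with $e\ge e_1$, equation (10) now gives

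$$
M(e)=\int_e^b\big[(\alpha-\lambda\ell)y-H\big]f-\lambda(fy)(b-)\ \le\ -\int_e^bHf\ <0 .
$$

The last inequality holds because $H$ is nondecreasing with positive mean. If instead $e_1=b$, then $M(b-)=-\lambda(fy)(b-)<0$.

In either case, let $(c,b)$ be the maximal final interval on which $M<0$. There $y'=1$, so $c>a$ by step 2. Thus $M(c)=0$ and $c<e_1$. On $(c,b)$ the function $H$ is constant and equal to its maximum, so it is positive. Finally, if $y(c)\le0$, then (10) gives $M'>0$ just to the right of $c$, contradicting $M<0$ there. This proves (B).

**Step 4: a global inequality.** We claim that

$$
J(z,d)-2\lambda G(z)\ \ge\ 2L^*\qquad\text{for all }(z,d)\in\mathcal Z\times\mathbb R, \tag{12}
$$

with equality only if $d=-w$ and $z=z^*$ on $(a,b)$.

Let $v=z-z^*$ and $\delta=d+w$. Expanding the squares and using $\langle g\rangle=0$ gives

$$
J(z,d)-2\lambda G(z)-2L^*=\gamma\langle(\delta+v)^2\rangle+\int_a^bQ,\qquad
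Q=\alpha fv^2-2\lambda fvv'+2Mv'. \tag{13}
$$

Set $c=b$ in case (A), and define the locally Lipschitz function

$$
\Theta=\lambda f\ \text{ on }(a,c),\qquad \Theta=\lambda f+M/y\ \text{ on }[c,b).
$$

The choice on $[c,b)$ corresponds to measuring policy in units of $y^2$, in the spirit of the change of variables in Grossman and Hart (1983).

On $(a,c)$,

$$
Q+(\Theta v^2)'=(\alpha-\lambda\ell)fv^2+2Mv'\ \ge0 .
$$

On $(c,b)$ we have $y>0$, $y'=1$ and $q:=-v'\in[0,1]$. By (10), $\alpha f+\Theta'=fH/y+|M|/y^2$. Therefore

$$
Q+(\Theta v^2)'=\frac{fH}y\,v^2+|M|\Big[\Big(\frac vy+q\Big)^2+q(2-q)\Big]\ \ge0 .
$$

It remains to check the boundary terms. Near $a$ we have $\Theta v^2\ge0$. At $b$ we have $\Theta v^2\to0$. In case (A) this follows from $(1+e^2)f\to0$. In case (B),

$$
\Theta v^2=\frac{v^2}{y}\int_e^b(y-y_0-\lambda y')f .
$$

This tends to zero if $b<\infty$. If $b=\infty$, then $v^2/y=O(e)$, so the expression is $O\big(\int_e^\infty t^2f(t)\,dt\big)$ and again tends to zero.

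Hence $\int_a^bQ\ge0$, which proves (12). Equality in (12) requires $v=-\delta$ on $(a,b)$, by (13). Then $\int_a^bQ=\alpha\delta^2$, so $\delta=0$ and $v=0$.

**Step 5: conclusion.** In an equilibrium with finite loss, proposition 1 gives

$$
2\,\mathbb EL=\mathbb E\big[J(z,d)-2\lambda G(z)\big]+\frac\alpha N\,\mathbb E\sum_i(x_i-\bar x)^2 .
$$

Applying (12) to each realization of $(z,d)$ gives the bound and its equality case. Inequality (12) also gives uniqueness in (P). ∎

### Proof of proposition 4

Wherever $1-\lambda\ell>0$, put $\hat y=y_0/(1-\lambda\ell)$. By (10), $M'$ has the sign of $\hat y-y$ there.

(i) By (11), points with $0<y'<1$ lie in $\{M=0\}$. Almost everywhere on that set, $M'=0$ and, by step 3, $\lambda\ell\le\alpha<1$. So $y=\hat y$, which is (5).

(ii) Here (A) fails, so (B) holds and $y'=1$ on $(c,b)$.

(iii) Integrability of $f$ gives $\ell_\infty\ge0$. So $\rho=\gamma/(1-\lambda\ell_\infty)$ lies in $(0,1)$. Fix $\eta>0$ with $\rho\pm\eta\in(0,1)$. Choose $e_2>0$ such that $1-\lambda\ell>0$ and $|\hat y(e)-\rho e|<\eta e$ for almost every $e>e_2$.

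Let $U$ be a component of $\{e>e_2:y(e)>(\rho+\eta)e\}$. On $U$, $M$ is strictly decreasing, so $y$ is convex by (11). If $U$ were unbounded, $M(\infty)=0$ would give $M>0$ on $U$. Then $y$ would be constant on $U$, which is impossible. If $U$ were bounded with left end above $e_2$, the convex function $y-(\rho+\eta)e$ would vanish at both ends and be positive inside, which is also impossible. Thus $y(e)\le(\rho+\eta)e$ for large $e$.

On a component of $\{e>e_2:y(e)<(\rho-\eta)e\}$, $M$ is strictly increasing and $y$ is concave. An unbounded component would have $M<0$ and $y'=1$, which is impossible. Concavity excludes a bounded component with left end above $e_2$. Hence $y(e)/e\to\rho$ and $g(e)/e\to1-\rho$. ∎

### Proof of proposition 5

(i) Here (B) holds and $M'=(y_0-y)/(2\phi)$. By (11), $M$ is strictly concave on each component of $\{M<0\}$ and strictly convex on each component of $\{M>0\}$. So $M$ cannot vanish at both ends of a component.

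Apart from $(c,\phi)$, there is therefore at most one component, of the form $(-\phi,c_0)$. On it, $M$ has the sign of its limit at $-\phi$, namely $-\lambda y(-\phi)/(2\phi)$. If $y(-\phi)=0$ there is no such component, and we put $c_0=-\phi$. We have $c_0<c$, since otherwise either $y'\equiv1$ or $y(c)=y(-\phi)<0$. On $(c_0,c)$ we have $M=0$, so $y=y_0$. This gives the stated slopes.

If $\beta\ge\phi$, then $y(-\phi)\ge\langle y\rangle-\phi>0$, so $g$ is constant on both outer intervals. Since $g$ is nondecreasing, nonconstant and has mean zero, $k_1=g(c)$ and $k_2=-g(c_0)$ are positive. On the middle interval, $r=\bar x+y_0-\beta=\gamma\omega+\alpha\bar x+\lambda n$. This is (6).

(ii) Again (B) holds. On $(-\infty,c]$ we have $1-\lambda e/\sigma^2\ge\gamma$, and

$$
\hat y'(e)=\frac{\gamma+\lambda y_0(0)/\sigma^2}{(1-\lambda e/\sigma^2)^2}.
$$

So $\hat y$ is strictly increasing and convex there. Also $M(-\infty)=M(c)=0$.

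On a component of $\{M>0\}$, $\hat y-y$ would have to be positive at some point and negative at a later one. But it is increasing there, because $y$ is constant. Hence $M\le0$ everywhere.

On a component of $\{M<0\}$ with right end $t\le c$, $\hat y-y$ is convex, negative at some point and positive at a later one. It is then positive at $t$. This makes $M>0$ just to the right of $t$, a contradiction.

Thus $M=0$ and $y=\hat y$ on $(-\infty,c]$. Since $y'\le1$ there and $y'=1$ afterwards, $y$ is convex and $g$ is concave.

(iii) Here $K\sigma=\sqrt2$ and $\lambda\le\alpha\sigma/2$, so $\lambda K<\alpha$. The function $\hat y$ has slope $\gamma/(1+\lambda K)$ for $e<0$ and slope $\gamma/(1-\lambda K)$ for $e>0$. Both lie in $(0,1)$. It jumps upward at zero, and $M(\pm\infty)=0$.

Since $\hat y$ is increasing, $M\le0$ as in (ii). On a component of $\{M<0\}$, $\hat y-y$ must pass from negative to positive, yet it decreases except at zero. So the component contains zero. It is bounded, because otherwise the sign of $M'$ in the tail would force $M>0$ there. Such a component exists, because $y$ is continuous and $\hat y$ is not. Outside it, $y=\hat y$. ∎

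### Proof of proposition 3(ii)

If $f$ is uniform, redefine $z^*$ outside the support to be constant on the left and to have slope one on the right. Let $Z(u)=z^*(u-w)$, and take the mandate of proposition 2. It does not depend on the law of $\omega_1$. Let the banker report truthfully, and let investors believe her and choose $x_i=m-w$. Since $\langle g\rangle=0$, proposition 2 shows that the banker has no profitable deviation.

Suppose that one investor chooses $m-w+N\tau$, and write $z_\tau(e)=z^*(e-\tau)$. Up to a constant, her expected loss is

$$
\Lambda(\tau)=\big\langle\tfrac12(z_\tau-n\tau)^2+\beta(\tau+z_\tau)\big\rangle,
\qquad\text{with}\qquad
\Lambda'(\tau)=n\tau\big(n+\langle z_\tau'\rangle\big)-G(z_\tau).
$$

So $\tau=0$ is a global minimum provided that

$$
G(z_\tau)/\tau\le n^2\quad\text{for all }\tau\ne0. \tag{14}
$$

We verify (14) in each case of assumption 2, using $G(z_0)=0$.

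*Uniform shocks.* Here

$$
G(z_\tau)=n\langle z_\tau\rangle+\frac{y(\phi-\tau)^2-y(-\phi-\tau)^2}{4\phi}-\beta ,
$$

and the first term is nonincreasing in $\tau$. We have $y(\phi)\ge|y(-\phi)|$. This is clear if $y(-\phi)\ge0$. Otherwise $y$ is convex by proposition 5(i), so $y(\phi)+y(-\phi)\ge2\langle y\rangle>0$.

For $\tau>0$, we have $y(-\phi-\tau)=y(-\phi)$ and $|y(\phi-\tau)|\le y(\phi)$. Hence $G(z_\tau)\le0$. For $\tau<0$, both the sum and the difference of $y(\phi-\tau)$ and $y(-\phi-\tau)$ are at least their values at $\tau=0$, which are nonnegative. Hence $G(z_\tau)\ge0$.

*Normal shocks.* We use a single-crossing argument of the kind in Jewitt (1988). Let $k=nz^*+yy'-\beta$, so that $G(z_\tau)=\int k(e)f(e+\tau)\,de$ and $\langle k\rangle=0$. The function $k$ is negative where $y\le0$. It is nondecreasing where $y\ge0$, because $y$ is convex. So there is $e^*$ with $k\le0$ to its left and $k\ge0$ to its right.

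The ratio $h_\tau(e)=f(e+\tau)/f(e)$ is decreasing for $\tau>0$ and increasing for $\tau<0$. Since $G(z_\tau)=\langle k\,(h_\tau-h_\tau(e^*))\rangle$, we get $G(z_\tau)/\tau\le0$.

*Condition (1).* With $y_\tau=z_\tau+\beta$,

$$
G(z_\tau)=\big\langle(y_\tau-y)(n+y_\tau')\big\rangle+\int_{\mathbb R}\big[(fy)(e+\tau)-(fy)(e)\big]\big(y'(e)-\tfrac12\big)\,de .
$$

The first term divided by $\tau$ is nonpositive. The second is at most $|\tau|/2$ times the total variation of $fy$ in absolute value. Since $|y(e)|\le\langle y\rangle+\sigma+|e|\le\beta+2\sigma+|e|$, that variation is at most the right side of (1). This gives (14). ∎

### Proof of proposition 6

(i) By proposition 3(i), it suffices to show that $z^*$ is not affine on the support. Suppose that it has constant slope $s$. Step 2 excludes $s=1$. If $s=0$, then $v(e)=e$ gives $D(v)=-\gamma\sigma^2-\lambda\langle y\rangle<0$, contradicting (9).

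If $0<s<1$, then $M\equiv0$ by (11), so $D\equiv0$. But $y-y_0-\lambda s$ has mean zero and thus equals $(s-\gamma)e$. By symmetry, $v(e)=|e|$ gives $D(v)=-\lambda s\langle|e|\rangle\ne0$, a contradiction.

(ii) The lower bound follows from (7) and $w>0$. For the upper bound, evaluate (7) at the feasible function $z(e)=\gamma e+\alpha\beta/(N-\alpha)$.

(iii) By propositions 3 and 4 of Bonomi and Uppal (2024), investors choose $\mathbb E[\omega_1\mid m]-\tilde b$, where

$$
\tilde b=\frac{\tilde\alpha\beta}{(N-\tilde\alpha)(1-\tilde\alpha)} .
$$

For $\tilde\alpha>0$, communication is a Crawford–Sobel partition with bias $\tilde b$. With $P$ cells, the residual variance is $\hat\sigma^2=\phi_1^2/(3P^2)+\tilde b^2(P^2-1)/3$ (Crawford and Sobel, 1982, section 4). The arithmetic–geometric mean inequality then gives $\hat\sigma^2+\tilde b^2\ge2\phi_1\tilde b/3$.

Since $r=(1-\tilde\alpha)\omega+\tilde\alpha\bar x$,

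$$
\mathbb EL=\tfrac12\big[\alpha\gamma+(\tilde\alpha-\alpha)^2\big]\big(\sigma^2+\hat\sigma^2+\tilde b^2\big).
$$

If $\tilde\alpha<\alpha/2$, the excess over $L^{FB}$ is at least $\alpha^2\sigma^2/8$. Otherwise $\tilde b\ge\alpha\beta/(2N)$, and the excess is at least $\alpha^2\gamma\beta\phi_1/(6N)$. ∎

### Proof of proposition 7

We may assume that $\mathbb EL\le L^*$. Let

$$
d=x-\omega_1-\nu,\qquad z(e)=R(\omega_1+\nu+e,x,\mu,\xi)-x .
$$

Then $z\in\mathcal Z$, the pair $(z,d)$ is independent of $\varepsilon$, and $2\,\mathbb EL=\mathbb EJ(z,d)$. Apart from the exogenous term $\beta\omega$, the cartel's loss is $Y(\varepsilon)$, where

$$
Y(e)=\tfrac12z(e)^2+\beta\big(z(e)+d-e\big).
$$

Suppose that the cartel always acts as if its news were lower by $h$. After a change of variables, its expected loss is $\mathbb E[Y(\varepsilon+h)\,\pi(\nu+h)/\pi(\nu)]$. This must be minimized at $h=0$.

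For $|h|\le1$, the difference quotients of $Y$ are bounded by $|z(\varepsilon)|+1+\beta$. The density ratio is bounded and Lipschitz in $h$, uniformly in $\nu$. We may therefore differentiate under the expectation. Since $\langle Y'\rangle=G(z)$ when $n=0$, we obtain

$$
\mathbb E\,G(z)=\frac1T\,\mathbb E\big[Y(\varepsilon)\operatorname{sign}\nu\big].
$$

The bound $\mathbb EL\le L^*$ gives $\mathbb E|Y(\varepsilon)|\le C_0:=L^*/\alpha+\beta\sqrt{2L^*/\gamma}$. By (12),

$$
\mathbb EL\ \ge\ L^*+\lambda\,\mathbb E\,G(z)\ \ge\ L^*-\lambda C_0/T .
$$

For the last claim, let the cartel choose $x=m+\nu-w$. Then $\omega-x=\varepsilon+w+\omega_1-m$ does not involve $\nu$. The incentives of both players are therefore those in the proof of proposition 3(ii), and the expected loss is $L^*$. ∎
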